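# Edge detection with Shrinkage Inverse-Wishart priors: a fourth-root law and the elicitation of the shrinkage exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple Bayesian way to draw a connectivity graph is to keep every pair of regions whose credible interval for the correlation excludes zero. We determine which graph this rule returns under the Shrinkage Inverse-Wishart prior $\mathcal{SIW}_b$, for every $b\in[0,1]$, when there are $K$ regions, $n\ge K^{1+\delta}$ observations, and the true network is empty or weak. Simultaneously for all pairs, the posterior of a correlation with sample value $r$ is asymptotically $\mathcal N(\theta r,\theta/n)$, where $\theta^2=1-bK/(K+2)$. The rule therefore multiplies the usual normal critical value $z$ by $(1-bK/(K+2))^{-1/4}$. False edges disappear at the sharp boundary $1-b=z^4/(16\log^2K)$, and an explicit value of $b$ reproduces the Bonferroni correction. The value $b=1$ overcorrects: it misses correlations below $z(K/2)^{1/4}/\sqrt n$. A mixture of the Inverse-Wishart and $\mathcal{SIW}_1$ priors behaves like $b=1$, whatever its fixed weight.

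## 1 Introduction

A functional connectivity graph on $K$ brain regions is the outcome of $K(K-1)/2$ decisions. Frequentist procedures account for this by raising the threshold applied to sample correlations (Drton and Perlman, 2007; Achard et al., 2020). Jiang et al. (2026) instead keep a pair when its 90% credible set excludes zero, with no correction. They try this rule on a dead rat, whose graph should be empty. The Shrinkage Inverse-Wishart prior $\mathcal{SIW}_1$ of Berger et al. (2020) does better there than the Inverse-Wishart ($\mathcal{IW}$) prior, and so does a mixture of the two. The mixture is their substitute for the intermediate priors $\mathcal{SIW}_b$, $0<b<1$, which are hard to sample.

This experiment raises a question. The prior $\mathcal{SIW}_b$ with scalar scale matrix is rotation invariant, so it knows nothing about edges or sparsity. *Does it nevertheless correct for multiplicity, and by how much?*

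Priors are known to adjust for multiplicity in other models. The mechanism is a learned inclusion probability in Scott and Berger (2010). In Gelman et al. (2012) it is a learned variance component, which shrinks every $z$-score, and the effect found below is of this second kind. For correlation matrices, Chevaux et al. (2026) address multiplicity by replacing marginal intervals with simultaneous credible rectangles.

Existing theory for covariance priors does not answer the question. Sarkar et al. (2023) prove Bernstein–von Mises theorems in growing dimension, in which the prior disappears from the limit. Kim et al. (2025) obtain posterior rates for spiked eigenvalues and eigenvectors under a generalization of $\mathcal{SIW}_1$. Yekutieli et al. (2026) study the estimation risk of invariant Bayes rules. The closest result is in Jiang et al. (2026): for $b=1$, the prior mean of a correlation responds to the scale matrix with slope about $2/(K+2)$. We know of no earlier limit law for the posterior of a single correlation with $b>0$ and $K\to\infty$.

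We give such a law, uniformly in $b$ and over all pairs. It yields the detected graph, its false positive rate, its familywise error rate and its detection boundary. It also gives a rule for eliciting $b$ from a tolerated error rate.

**Organization.** Section 2 treats $\mathcal{SIW}_b$ and Section 3 treats the mixture. Section 4 discusses what remains open. All proofs are in Appendix A.

**Notations.** $R(\Sigma)$ is the correlation matrix of $\Sigma$, and $\Phi$ is the standard normal distribution function. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The vector of diagonal entries of $M$ is $\operatorname{dg}(M)$. Limits are taken as $K\to\infty$.

## 2 Edge detection with the $\mathcal{SIW}_b$ prior

### 2.1 Connectivity model

We observe $x_1,\dots,x_n\overset{iid}{\sim}\mathcal N(0,\Sigma_*)$ in $\mathbb R^K$. Put $S=n^{-1}\sum_ix_ix_i^\top$ and $r=R(S)$. The prior $\mathcal{SIW}_b(\psi I,\nu)$ has density
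$$
\pi(\Sigma)\propto|\Sigma|^{-\nu}\exp\Big(-\frac\psi2\operatorname{tr}\Sigma^{-1}\Big)\prod_{i<j}|\lambda_i-\lambda_j|^{-b},
$$
where the $\lambda_i$ are the eigenvalues of $\Sigma$. The case $b=0$ is the $\mathcal{IW}$ family. The scalar scale matrix expresses that no connection is favored a priori. We write $R=R(\Sigma)$, allow $b\in[0,1]$ to depend on $K$, and define
$$
\theta=\Big(1-\frac{bK}{K+2}\Big)^{1/2}.
$$

Fix constants $\delta\in(0,1/4]$ and $a\ge2$. We assume:

- **(A1)** $K^{1+\delta}\le n\le K^a$.
- **(A2)** $\nu$ and $\psi$ lie in $[0,\ a(1+(1-b)K)]$.
- **(A3)** $\operatorname{tr}\Sigma_*=K$, $\ \sqrt n\,\|\Sigma_*-I\|\le\theta^{-1/2}\log^aK$, and $\ n\|\Sigma_*-I\|_F^2\le\theta K^{2-\delta}$.

Assumption (A2) covers proper priors for every $b$. It also covers improper ones, such as the reference prior of Yang and Berger (1994).

Assumption (A3) describes standardized signals with an empty or weak network. The detection threshold will turn out to be of order $(n\theta)^{-1/2}$. Thus (A3) allows, for example, $K^{1-2\delta}$ edges at that scale with degrees of order $\log K$. The variances used for standardization may be estimated from an independent sample of size $n/\log K$. This only changes $(a,\delta)$, after a common rescaling that is absorbed in $\psi$.

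### 2.2 Posterior moments

**Theorem 1.** *Assume (A1)–(A3). There is $c_0>0$, depending only on $\delta$, such that with probability tending to one the following hold for all $k\ne k'$:*

1. $\big|\mathbb E(R_{kk'}\mid x_{1:n})-\theta r_{kk'}\big|\le K^{-c_0}\sqrt{\theta/n}$,
2. $\big|\mathbb V(R_{kk'}\mid x_{1:n})-\theta/n\big|\le K^{-c_0}\,\theta/n$,
3. $\sup_u\big|\mathbb P\big(\sqrt{n/\theta}\,(R_{kk'}-\theta r_{kk'})\le u\mid x_{1:n}\big)-\Phi(u)\big|\le K^{-c_0}$.

*The probability tends to one uniformly in $(n,b,\nu,\psi,\Sigma_*)$.*

The proof is in Appendix A.2. The limit involves neither $\nu$ nor $\psi$, and the shrinkage does not fade as $n$ increases within (A1).

For $b=1$, the posterior slope $\theta=\sqrt{2/(K+2)}$ is the square root of the prior slope of Jiang et al. (2026). They use conjugacy to assign the same numerically fitted slope to the prior and to the posterior. Theorem 1 shows that carrying $2/(K+2)$ over in this way underestimates the posterior mean of a pair near the detection threshold by a factor of order $\sqrt K$.

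**Remark 1.** The value of $\theta$ can be guessed as follows; the proof does not use this heuristic. The matrix $\sqrt n(S-I)$ is a signal plus unit noise in $d\approx K^2/2$ coordinates. Near $I$, the prior weights the norm of the signal as Lebesgue measure would in dimension $\theta^2d$. If $s$ is the signal variance per coordinate, its log-posterior is about $\frac d2\{\theta^2\log s-\log(1+s)-(1+s)^{-1}\}$. At the maximum, the shrinkage factor $s/(1+s)$ equals $\theta$.

### 2.3 Detection of significant pairs

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. A pair is *detected* when its $(1-\alpha)$ credible interval excludes zero. The interval may be the shortest one, the equal-tailed one, or the posterior mean plus or minus $z$ posterior standard deviations. Define
$$
z_K=z\Big(1-\frac{bK}{K+2}\Big)^{-1/4}.\tag{1}
$$

**Corollary 2.** *Assume (A1)–(A3). There is $c_1>0$ such that, with probability tending to one, every pair with $\sqrt n|r_{kk'}|\ge(1+K^{-c_1})z_K$ is detected and no pair with $\sqrt n|r_{kk'}|\le(1-K^{-c_1})z_K$ is detected.*

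**Corollary 3.** *Assume (A1)–(A3).*

1. *For fixed $b<1$, an uncorrelated pair is detected with limiting probability $2\Phi(-z(1-b)^{-1/4})$.*
2. *If $\Sigma_*$ is diagonal and $z_K^2-4\log K+\log\log K\to x\in[-\infty,\infty]$, the probability of at least one false edge tends to $1-\exp(-e^{-x/2}/\sqrt{8\pi})$.*
3. *If $\limsup(1-b)\log^2K<z^4/16$, the probability of a false edge tends to $0$. If $\liminf(1-b)\log^2K>z^4/16$ and $\Sigma_*$ is diagonal, it tends to $1$.*
4. *Let $b\to1$ and $\sqrt n\,|R(\Sigma_*)_{kk'}|/z_K\to u$. The pair is detected with limiting probability $1$ if $u>1$, and $0$ if $u<1$.*

See Appendix A.3 for both proofs. Every fixed $b<1$ thus leaves a positive proportion of false edges. The value $b=1$ removes them all, but its threshold $z_K\sim z(K/2)^{1/4}$ is far above the $2\sqrt{\log K}$ that would suffice.

**Hyperparameter elicitation.** Formula (1) can be inverted. A target threshold $z'$ between $z$ and $z(1+K/2)^{1/4}$ is obtained with
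$$
b=\Big(1+\frac2K\Big)\Big(1-\Big(\frac z{z'}\Big)^4\Big).\tag{2}
$$
Suppose a probability $\alpha'$ of reporting any false edge is tolerated, and take the Bonferroni value $z'=\Phi^{-1}\big(1-\alpha'/(K(K-1))\big)$. By Corollary 2 and a union bound, uncorrected credible intervals then have familywise error at most $\alpha'+o(1)$ throughout (A3).

The table evaluates (1) and (2) for $\alpha=\alpha'=0.1$. These are values of the asymptotic formulas, not simulation results.

| $K$ | 20 | 51 | 100 | 400 |
|---|---|---|---|---|
| $z_K$ for $b=0$ | 1.64 | 1.64 | 1.64 | 1.64 |
| $z_K$ for $b=1$ | 3.00 | 3.73 | 4.40 | 6.19 |
| Bonferroni $z'$ | 3.47 | 3.95 | 4.26 | 4.85 |
| $b$ from (2) | above 1 | above 1 | 0.997 | 0.992 |

## 3 Edge detection with the $\mathcal{IW}/\mathcal{SIW}_1$ mixture prior

Consider the prior
$$
\eta\,\mathcal{IW}(\psi_0I,\nu_0)+(1-\eta)\,\mathcal{SIW}_1(\psi_1I,\nu_1),
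$$
where $\nu_0$ is the usual $\mathcal{IW}$ degrees of freedom. Let $\eta_n$ be the posterior weight of the first component.

**Proposition 4.** *Fix $\eta\in(0,1)$, $\psi_1>0$ and $\nu_1>1$. Let $K\le\nu_0\le aK$ and $0<\psi_0\le aK$. Assume (A1), and (A3) with $b=1$. Then there is $c>0$ such that $\eta_n\le\exp(-cK^2\log K)$ with probability tending to one. Consequently, Theorem 1 and its corollaries hold for the mixture with $b=1$.*

The proof is in Appendix A.4. The result agrees with the zero weights reported for the dead rat by Jiang et al. (2026). It also shows that $\eta$ cannot play the role of $b$ on weak networks. The exponent $b$ moves the threshold continuously from $z$ to $z(1+K/2)^{1/4}$, whereas every fixed $\eta<1$ gives the upper end.

## 4 Conclusion and perspectives

On empty and weak networks, the $\mathcal{SIW}_b$ prior performs a multiplicity correction of explicit size, which can be tuned through (2). The calibrated exponent has $1-b$ of order $1/\log^2K$. This gives a reason to develop samplers for $b$ slightly below one.

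The protection is local. When $K$ is fixed and $\Sigma_*$ has distinct eigenvalues, the classical Bernstein–von Mises theorem applies and the correction vanishes as $n\to\infty$. Some restriction such as (A3) is therefore needed, and the passage from weak to strong networks remains to be described. Our proof also does not cover $n$ proportional to $K$, or standardization by variances computed from the same sample, which is what the rat study uses.

## A Proofs

The main idea is to build an auxiliary Bayesian model with $(1+\theta)n$ observations. Its posterior is close to the $\mathcal{SIW}_b$ posterior, and its marginal law for the data is close to the law under $\Sigma_*=I$. This determines the shape of a posterior draw in the sample eigenbasis. The randomness of the sample eigenvectors then gives the law of each entry.

Throughout, $K$ is large, and $c,C$ are positive constants that may change from line to line. Put
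$$
\beta=1-b,\qquad q=\frac\theta{1+\theta},\qquad t=\sqrt{\theta(1+\theta)},\qquad D=K+\frac{\beta K(K-1)}2,
$$
$$
\iota=K^{-\delta/2},\qquad\tau=K^{-\delta/20},\qquad\rho=\tau^{1/3},\qquad\Lambda=\sqrt K\log K,\qquad\Lambda_0=\frac{3(\sqrt{\beta K}+\log K)}{\sqrt q}.
$$
We repeatedly use the relations
$$
\theta^2K\ge1,\qquad0\le\theta^2-\beta\le2/K,\qquad2D=\theta^2K^2(1+O(1/K)),\qquad\sqrt{K/n}\le\iota,
$$
and $\Lambda_0\le C\min(\sqrt K,\sqrt{\theta K}\log K)$. We call $\theta\le K^{-\delta/8}$ *Case I* and $\theta>K^{-\delta/8}$ *Case II*.

Write
$$
Y=\sqrt n(S-I)=V\operatorname{diag}(y)V^\top,\qquad H=\sqrt n(I-\Sigma^{-1})=\Gamma\operatorname{diag}(h)\Gamma^\top .
$$
Here $y$ is decreasing, $h$ is unordered, and the columns $v_i$ of $V$ carry independent uniform signs. The columns of $\Gamma$ are $\Gamma_i$. With respect to $dh$ and Haar measure $d\Gamma$, the posterior density on $\{\max_i h_i<\sqrt n\}$ is proportional to
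$$
\prod_{i<j}|h_i-h_j|^\beta\prod_i\Big(1-\frac{h_i}{\sqrt n}\Big)^{n/2+\kappa}\exp\Big(\frac{\psi\operatorname{tr}H}{2\sqrt n}+\frac{\sqrt n}2\operatorname{tr}(HS)\Big),\tag{3}
$$
where $\kappa=\nu-2-\beta(K-1)$. By (A2), $|\kappa|+\psi\le C\theta^2K$. We write $P_I$ for the law of the data when $\Sigma_*=I$.

### A.1 Preliminary lemmas

The variables $\chi_d-\sqrt d$ are sub-Gaussian, uniformly in real $d\ge0$. Hence, for at most $2K$ independent variables $\xi_j$ of this type or of law $\mathcal N(0,2)$,
$$
\mathbb P\Big(\sum_j\xi_j^2\ge u\Big)\le C^Ke^{-cu}.\tag{4}
$$
We use the two matrix models of Dumitriu and Edelman (2002), in which all listed entries are independent.

- The symmetric tridiagonal matrix $T$ with diagonal $\mathcal N(0,2)$ and off-diagonal $\chi_{\beta(K-i)}$ has eigenvalue density proportional to $\prod_{i<j}|u_i-u_j|^\beta e^{-\|u\|^2/4}$. For $\beta=1$ this is the spectrum of a GOE matrix with off-diagonal variance one.
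- A Wishart matrix with real degrees of freedom $n'\ge K$ and scale $I$ has the spectrum of $BB^\top$. Here $B$ is bidiagonal, with $B_{ii}\sim\chi_{n'-i+1}$ and $B_{i+1,i}\sim\chi_{K-i}$.

Let $J$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal $\sqrt{K-i}$. Let $\sigma$ be its decreasing spectrum, so that $\|\sigma\|^2=K(K-1)$ and $\|\sigma\|_\infty\le2\sqrt K$. A symmetric matrix $W$ with decreasing spectrum $w$ is called *regular* if
$$
\|W\|\le C_0\sqrt K,\qquad\|w-\sigma\|\le C_0\iota K,\qquad|\operatorname{tr}W|\le K.
$$

**Lemma 5.** *Let $W$ be GOE, or let $W=(W'-n'I)/\sqrt{n'}$ with $W'$ Wishart as above and $n'\ge n$. For $C_0$ large enough, $W$ is regular with probability at least $1-e^{-cK}$.*

*Proof.* In the GOE case, (4) gives $\|T-J\|_F\le C\sqrt K$ with the required probability.

In the Wishart case, define $\bar B$ by replacing each $\chi_d$ in $B$ by $\sqrt d$. By (4) we may assume $\|B-\bar B\|_F\le C\sqrt K$, and then $\|BB^\top-\bar B\bar B^\top\|_F\le C\sqrt{n'K}$. The matrix $(\bar B\bar B^\top-n'I)/\sqrt{n'}-J$ is tridiagonal with entries $O(K/\sqrt n)$.

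The Hoffman–Wielandt and Weyl inequalities give the first two conditions. The third is a normal or chi-square tail bound. ∎

Let $\mu$ be the probability measure on $\mathbb R^K$ with density proportional to $\prod_{i<j}|h_i-h_j|^\beta e^{-q\|h\|^2/4}$. Let $h^\downarrow$ be the decreasing rearrangement of $h$, and let $h^c$ be $h$ with its entries clipped to $[-\Lambda_0,\Lambda_0]$.

**Lemma 6.** *Outside a set of $\mu$-measure $e^{-c\tau^2D}$,*
$$
\big|\|h\|^2-t^2K^2\big|\le\tau\theta K^2,\qquad\|h-h^c\|\le\tau\sqrt\theta K,\qquad\text{and in Case II}\quad\|h^\downarrow-t\sigma\|\le\tau\sqrt\theta K.\tag{5}
$$
*Moreover, there is a set $\mathcal T$ with $\mu(\mathcal T)\ge1/2$ on which*
$$
\|h\|_\infty\le\Lambda_0,\qquad\big|\|h\|^2-t^2K^2\big|\le CK,\qquad\Big|\sum_ih_i\Big|\le C\sqrt{K/\theta},
$$
*and, in Case II, $\|h^\downarrow-t\sigma\|\le\iota K$.*

*Proof.* By homogeneity, $q\|h\|^2/2\sim\chi^2_D$. This gives both statements about $\|h\|^2$. Realize $\sqrt q\,h$ as the spectrum of $T$. Then $\sum_ih_i\sim\mathcal N(0,2K/q)$.

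Clip the entries of $T$ at $\pm(\sqrt{\beta K}+\log K)$ to obtain $T^c$. Then $\|T^c\|\le\sqrt q\,\Lambda_0$, and $T^c=T$ with probability tending to one. By Hoffman–Wielandt,
$$
q\|h-h^c\|^2\le\|T-T^c\|_F^2\le2\sum_j(|\xi_j|-\log K)_+^2 .
$$
Each term satisfies $\mathbb E\exp\{c(|\xi_j|-\log K)_+^2\}\le1+e^{-c\log^2K}$. Therefore $\mu(q\|h-h^c\|^2\ge u)\le2e^{-cu}$, which gives the second bound in (5).

Finally, Hoffman–Wielandt and (4) give $\mu(\|\sqrt q\,h^\downarrow-\sqrt\beta\sigma\|^2\ge u)\le C^Ke^{-cu}$. Also $\|(\sqrt{\beta/q}-t)\sigma\|\le C\theta^{-3/2}$. In Case II we have $\tau^2D/K\to\infty$ and $\sqrt{K/\theta}=o(\iota K)$, which gives the remaining claims. ∎

**Lemma 7.** *If $Y$ is regular and $|\kappa|+\psi\le CK$, the posterior probability of $\{\|h\|_\infty>\Lambda\}$ is at most $e^{-c\log^2K}$.*

*Proof.* Given $\Gamma$, the density (3) has the form $\prod_{i<j}|h_i-h_j|^\beta\prod_ie^{-U_i(h_i)}$, with
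$$
U_i'(u)=\frac{\sqrt n}2\Big(\frac{1+2\kappa/n}{1-u/\sqrt n}-\Gamma_i^\top S\Gamma_i-\frac\psi n\Big).
$$
This function is increasing. For $|u|\le\Lambda$ it equals $(1+o(1))u/2+O(\sqrt K)$. Hence $U_i'(u)\ge\Lambda/5$ for $u\ge\Lambda/2$.

Let $s=\Lambda/(10K)$ and $\varphi(u)=e^{s(u-\Lambda/2)_+}-1$, a convex nondecreasing function. Integration by parts gives
$$
\frac\Lambda5\,\mathbb E\sum_i\varphi(h_i)\le\mathbb E\Big[\sum_i\varphi'(h_i)+\beta\sum_{i<j}\frac{\varphi(h_i)-\varphi(h_j)}{h_i-h_j}\Big]\le K\,\mathbb E\sum_i\varphi'(h_i)\le\frac\Lambda{10}\,\mathbb E\sum_i(\varphi(h_i)+1).
$$
Thus $\mathbb E\sum_i\varphi(h_i)\le K$, while $\varphi(\Lambda)=e^{(\log^2K)/20}-1$. Markov's inequality bounds the upper tail. The lower tail follows in the same way from $\varphi(-u)$, which is integrable because $s=o(\sqrt n)$. ∎

The next lemma uses Schwinger–Dyson equations for a weakly tilted Haar measure, in the spirit of Collins et al. (2009).

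**Lemma 8.** *Let $A$ be symmetric and traceless, and let $w\in\mathbb R^K$ have zero sum. Suppose $\|A\|\,\|w\|_\infty\le\varepsilon K$, with $K^{-1/2}\le\varepsilon\le1/20$. Let $V$ have density proportional to $e^{\operatorname{tr}(AW)/2}$ on $O(K)$, where $W=V\operatorname{diag}(w)V^\top$. Then, for each fixed $p\ge2$:*

1. *If a smooth $f$ is unchanged by reversing the sign of some column, then*
$$\|f-\mathbb Ef\|_{L^p}\le C_pK^{-1/2}\big\|\,\|\nabla f\|_F\big\|_{L^p}.$$
*In particular $\|e^\top v_i\|_{L^p}\le C_pK^{-1/2}$ for every unit vector $e$.*
2. $\big\|\mathbb E\,v_iv_i^\top-I/K-w_iA/K^2\big\|\le C\varepsilon^2/K$.
3. *For $k\ne k'$ and $i\ne j$, $\ \mathbb EV_{ki}^2V_{k'j}^2=(1+O(\varepsilon))/K^2$ and $\mathbb EV_{ki}V_{k'i}V_{kj}V_{k'j}=O(\varepsilon/K^2)$.*

*Proof of point 1.* Each component of $O(K)$ has Ricci curvature $(K-2)/4$ in the Frobenius metric. The Hessian of $\operatorname{tr}(AW)/2$ has norm at most $2\varepsilon K$. The Bakry–Émery criterion gives a log-Sobolev inequality with constant $C/K$ on each component (Anderson et al., 2010, Section 4.4). This implies the stated moment inequality there (Aida and Stroock, 1994). Reversing a column exchanges the components and preserves both the measure and $f$, so the inequality holds on $O(K)$. Functions that are odd in $v_i$ have mean zero, which gives the last claim.

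*Proof of point 2.* Let $\mathcal Xf$ be the derivative of $f$ at $V$ in the direction $(e_kv_i^\top-v_ie_k^\top)V$. Thus
$$
\mathcal XV_{lj}=\mathbf 1_{l=k,\,j=i}-V_{li}V_{kj}.
$$
We have $\mathcal X=\sum_{l\ne k}V_{li}\partial_l$, where $\partial_l$ generates the rotation of rows $k$ and $l$ and $\partial_lV_{li}=-V_{ki}$. Integrating each $\partial_l$ by parts gives
$$
(K-1)\,\mathbb E[V_{ki}f]=\mathbb E[\mathcal Xf]+\mathbb E\big[f\,e_k^\top(AW-WA)v_i\big].\tag{6}
$$
Both $e_k^\top AWv_i$ and $\zeta:=e_k^\top WAv_i$ are odd in $v_i$ and have gradient at most $3\varepsilon K$. By point 1, they are $O(\varepsilon\sqrt K)$ in $L^p$.

Point 2 is rotation invariant, so take $A$ diagonal. Then $\mathbb Ev_iv_i^\top$ is diagonal, by sign changes of the rows. With $f=V_{ki}$, identity (6) reads
$$
K\,\mathbb EV_{ki}^2=1+A_{kk}w_i\,\mathbb EV_{ki}^2-\mathbb E[V_{ki}\zeta].\tag{7}
$$
In particular $K\,\mathbb EV_{ki}^2=1+O(\varepsilon)$. Since $A$ and $w$ are centered and $\varepsilon\ge K^{-1/2}$, point 1 now gives $v_i^\top Av_i=O(\varepsilon\|A\|)$ and $W_{kk}=O(\varepsilon\|w\|_\infty)$ in $L^2$.

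Direct differentiation gives
$$
\mathcal X\zeta=(w_i-W_{kk})\,v_i^\top Av_i+A_{kk}W_{kk}+A_{kk}w_iV_{ki}^2-2V_{ki}\zeta,
$$
so $\mathbb E\mathcal X\zeta=O(\varepsilon^2K)$. Then (6) with $f=\zeta$ gives $\mathbb E[V_{ki}\zeta]=O(\varepsilon^2)$. Substituting in (7) proves point 2.

*Proof of point 3.* Apply (6) in the original basis, first with $f=V_{ki}V_{k'j}^2$ and then with $f=V_{k'i}V_{kj}V_{k'j}$. The term $\mathbb E\mathcal Xf$ equals $\mathbb EV_{k'j}^2+O(K^{-2})$ in the first case and $O(K^{-2})$ in the second. The last term of (6) is $O(\varepsilon/K)$ in both. ∎

### A.2 Theorem 1

**Step 1: an auxiliary model.** Put $n'=(1+\theta)n$. Let $Q$ be the following sub-probability measure. Draw $h$ from $\mu$ restricted to $\{\|h\|_\infty\le\Lambda\}$, draw $\Gamma$ from Haar measure, and draw
$$
S\mid H\sim\text{Wishart}(n',M/n'),\qquad M=\Big(I-\frac H{(1+\theta)\sqrt n}\Big)^{-1}.
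$$
The density of this Wishart law with respect to $P_I$ is
$$
\ell(H,S)=\text{const}\cdot|M|^{-n'/2}\exp\Big(F(Y)+\frac{\sqrt n}2\operatorname{tr}(HS)\Big),\qquad F(Y)=\frac{\theta n}2(\log|S|-\operatorname{tr}S).
$$
The factor $e^{F(Y)}$ does not involve $H$. So on $\{\|h\|_\infty\le\Lambda\}$, the posterior (3) is proportional to $e^{E(h)}\ell(H,S)\,\mu(dh)\,d\Gamma$, where
$$
E(h)=\sum_i\Big[\Big(\frac n2+\kappa\Big)\log\Big(1-\frac{h_i}{\sqrt n}\Big)-\frac{n'}2\log\Big(1-\frac{h_i}{(1+\theta)\sqrt n}\Big)+\frac{\psi h_i}{2\sqrt n}+\frac{qh_i^2}4\Big].
$$
For $|u|\le1/2$,
$$
\log(1-u)-(1+\theta)\log\Big(1-\frac u{1+\theta}\Big)=-\frac{qu^2}2+O(\theta|u|^3).
$$
Together with $|\kappa|+\psi\le C\theta^2K$, this gives
$$
|E(h)|\le C\iota\log K\,(q\|h\|^2+D).\tag{8}
$$

**Step 2: the normalizing constant.** As in Ghosal et al. (2000), we bound the denominator and the numerator of the posterior separately. Let
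$$
Z(S)=\int_{\|h\|_\infty\le\Lambda}e^{E(h)}\ell(H,S)\,\mu(dh)\,d\Gamma,\qquad N=DK^{-\delta/9}.
$$
We claim that
$$
P_I\big(Y\text{ regular},\ Z(S)<e^{-N}\big)\le e^{-N}.\tag{9}
$$
Put $\ell_h(Y)=\int\ell(H,S)\,d\Gamma$. This is the density, with respect to $P_I$, of the law $Q_h$ of $Y$ given $h$. Put also $f(Y)=\log\int_{\mathcal T}\ell_h(Y)\,\mu(dh)$. By (8), $E(h)=o(N)$ on $\mathcal T$. So it suffices to show that $f(Y)\ge-N/2$ for regular $Y$, outside an event of probability $e^{-N}$.

For $h\in\mathcal T$, write $S=M^{1/2}(I+W/\sqrt{n'})M^{1/2}$, with $W$ as in Lemma 5 and independent of $\Gamma$. Since $\|H\|\le C\sqrt K$, whenever $W$ is regular we have
$$
\Big\|Y-\frac H{1+\theta}-\frac W{\sqrt{1+\theta}}\Big\|\le C\iota\sqrt K.\tag{10}
$$

*Case I.* Let $\mathcal C=\{\|Y\|\le C_1\sqrt K,\ |\operatorname{tr}Y|\le C_1\iota K^{3/2}\}$. For $C_1$ large, this convex set contains all regular matrices, and (10) gives $Q_h(\mathcal C)\ge1/2$. On $\mathcal C$,
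$$
2\nabla\log\ell_h(Y)=-\theta YS^{-1}+\langle H\rangle,
$$
where $\langle\cdot\rangle$ averages over $\Gamma$ with weight $e^{\operatorname{tr}(HY)/2}$.

Let $\bar h$ and $\bar y$ be the averages of the entries of $h$ and $y$. Apply point 2 of Lemma 8 with $A=Y-\bar yI$, $w=h-\bar h\mathbf 1$ and $\varepsilon=C\sqrt\theta\log K$. It gives
$$
\Big\|\langle H\rangle-\bar hI-\frac{\|h-\bar h\mathbf 1\|^2}{K^2}(Y-\bar yI)\Big\|\le C\varepsilon^2\Lambda_0 .
$$
On $\mathcal T$, the coefficient of $Y-\bar yI$ is $\theta+O(\theta^2)$, and $\sqrt K|\bar h|\le C\theta^{-1/2}\le C\theta^{3/2}K$. The two terms $\theta Y$ in the gradient therefore cancel, leaving
$$
\|\nabla\log\ell_h(Y)\|_F\le L:=C\theta K(\iota+\sqrt\theta\log^3K),\qquad L^2=o(N).
$$
Hence $f$ is $L$-Lipschitz on $\mathcal C$.

On $\{Y\in\mathcal C\}$, the matrix $Y$ is a $4$-Lipschitz function of the data matrix. So $f$ extends to a $4L$-Lipschitz function $\tilde f$ of the data matrix. We have $\mathbb E_Ie^{\tilde f}\ge\int_{\mathcal T}Q_h(\mathcal C)\,\mu(dh)\ge1/4$. Gaussian concentration gives first $\mathbb E_I\tilde f\ge-\log4-8L^2$, and then
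$$
P_I(\tilde f<-N/2)\le e^{-cN^2/L^2}\le e^{-N}.
$$

*Case II.* Let $\mathcal C=\{\|Y\|\le C_1\sqrt K,\ \|y-\sigma\|\le C_1\iota K\}$. The matrices $H$ and $W$ have independent Haar eigenvectors. Replace their ordered spectra by independent GOE spectra. This produces independent GOE matrices $W_1,W_2$ such that
$$
\|H-tW_1\|_F+\|W-W_2\|_F\le C\iota K
$$
with probability tending to one. Now
$$
\frac{t^2}{(1+\theta)^2}+\frac1{1+\theta}=1 .
$$
By (10), $Y$ is therefore within Frobenius distance $C\iota K$ of a GOE matrix. Thus $Q_h(\mathcal C)\ge1/2$ for $C_1$ large, and so $\sup_{\mathcal C}\ell_h\ge1/2$.

As a function of $y$, $\log\ell_h$ is $CK$-Lipschitz on $\{\|y\|_\infty\le C_1\sqrt K\}$. Its oscillation on $\mathcal C$ is at most $C\iota K^2=o(N)$. Hence $f\ge-N/2$ on all of $\mathcal C$, which contains the regular matrices. This proves (9).

**Step 3: the eigenvalues of a posterior draw.** Let $d=\operatorname{dg}(\Gamma^\top Y\Gamma)$, and consider the condition
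$$
\|d-h/(1+\theta)\|\le\tau\sqrt\theta K.\tag{11}
$$
Under $Q$ and given $H$, the variables $\Gamma_i^\top S\Gamma_i$ are independent, with laws $(\Gamma_i^\top M\Gamma_i)\chi^2_{n'}/n'$. When $Y$ is regular, it follows that
$$
|d_i-h_i/(1+\theta)|\le C|h_i|\,\iota\log K+C|\xi_i|,
$$
with $\xi_i$ as in (4).

Let $\mathcal B$ be the event that $Y$ is regular and that (5) or (11) fails. Lemma 6 and (4) give $Q(\mathcal B)\le e^{-c\tau^2D}$. Using (8), the law $q\|h\|^2/2\sim\chi_D^2$ and the Cauchy–Schwarz inequality,
$$
\mathbb E_I\int_{\|h\|_\infty\le\Lambda}\mathbf 1_{\mathcal B}\,e^{E(h)}\ell\,d\mu\,d\Gamma=\int_{\mathcal B}e^{E(h)}dQ\le e^{C\iota D\log K}Q(\mathcal B)^{1/2}\le e^{-c\tau^2D}.
$$
Note that $N=o(\tau^2D)$. Markov's inequality, (9), and Lemmas 5 and 7 now show that the following event has $P_I$-probability at least $1-\exp(-cK^{1-\delta/9})$.

> $\mathcal G$: the matrix $Y$ is regular, and with posterior probability at least $1-n^{-3}$, we have $\|h\|_\infty\le\Lambda$, (5) and (11).

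By rotation invariance of the prior, $\mathcal G$ depends on $y$ only.

**Step 4: transfer to $\Sigma_*$.** Let $\Delta=\Sigma_*-I$. Let $\bar P$ be the law of the data under $O\Sigma_*O^\top$, averaged over Haar $O$. The spectrum $y$ has the same law under $\bar P$ as under $\Sigma_*$. A Gaussian integral gives
$$
\mathbb E_I\Big(\frac{d\bar P}{dP_I}\Big)^2=\int e^{\phi(O)}dO,\qquad\phi(O)=-\frac n2\log\det(I-\Delta O\Delta O^\top).
$$
Since $\|\Delta\|\to0$, the function $\phi$ is $Cn\|\Delta\|\|\Delta\|_F$-Lipschitz. Since $\operatorname{tr}\Delta=0$, its mean is at most $Cn\|\Delta\|_F^4/K\le Cn\|\Delta\|^2\|\Delta\|_F^2$. Concentration of Haar measure and (A3) give
$$
\log\int e^{\phi}dO\le Cn^2\|\Delta\|^2\|\Delta\|_F^2/K\le CK^{1-\delta}\log^{2a}K=o(K^{1-\delta/9}).
$$
By Cauchy–Schwarz, $\mathcal G$ has probability tending to one under $\Sigma_*$. From now on, fix a spectrum $y$ for which $\mathcal G$ holds.

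**Step 5: a posterior draw in the sample eigenbasis.** Given $h$, the matrix $O=V^\top\Gamma$ has posterior density proportional to
$$
e^{\langle y,\,m_h(O)\rangle/2},\qquad m_h(O)=\operatorname{dg}(O\operatorname{diag}(h)O^\top).\tag{12}
$$
We show that, with posterior probability at least $1-2n^{-3}$,
$$
\|m_h(O)-\theta y\|\le C\rho\sqrt\theta K.\tag{13}
$$

*Case I.* Under (5) and (11), $\langle y,m_h(O)\rangle=\langle h,d\rangle\le2\theta K^2$. By Jensen's inequality, the normalizing constant of (12) is at least $\exp(\operatorname{tr}H\operatorname{tr}Y/(2K))\ge e^{-C\theta K^2}$. So the density of $O$ is at most $e^{C\theta K^2}$ on the set where (5) and (11) hold.

Let $\bar h^c$ be the average of the entries of $h^c$. Under Haar measure, $\|m_{h^c}(O)-\bar h^c\mathbf 1\|$ is $2\Lambda_0$-Lipschitz and has second moment at most $2\|h\|^2/K$. It therefore exceeds $\theta K\log^2K$ with Haar probability at most $e^{-c\theta K^2\log^2K}$. This stays negligible after multiplication by the density bound.

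Summing the coordinates in (11) and using (5) gives $\sqrt K|\bar h^c|\le C\tau\sqrt\theta K$. Also $\|m_h-m_{h^c}\|\le\|h-h^c\|$ and $\|\theta y\|\le C\theta K$. Since $\sqrt\theta\log^2K\le\tau$, the bound (13) follows.

*Case II.* Let $Y^*$ and $W^*$ be independent GOE matrices, and put $H^*=\theta Y^*+\sqrt\theta\,W^*$. Then $H^*/t$ is GOE. The joint density of $(Y^*,H^*)$ is $e^{\operatorname{tr}(H^*Y^*)/2}$ times a function of the two spectra $(y^*,h^*)$. Given these spectra, the relative rotation $O$ therefore has the law (12) with $(y^*,h^*)$ in place of $(y,h)$.

Unconditionally, $\|m_{h^*}(O)-\theta y^*\|^2\sim2\theta\chi^2_K$. By Lemma 5, there is thus a pair $(y^*,h^*)$ within distance $C\iota K$ of $(\sigma,t\sigma)$ for which
$$
\mathbb P\big(\|m_{h^*}(O)-\theta y^*\|>\rho\sqrt\theta K\ \big|\ y^*,h^*\big)\le e^{-c\rho^2K^2}.
$$
Now replace $(y^*,h^*)$ by $(y,h^\downarrow)$, where $h$ satisfies (5). The exponent in (12) changes by at most $C\tau K^2=o(\rho^2K^2)$, uniformly in $O$. The vector inside the norm changes by at most $C\tau\sqrt\theta K$. This proves (13).

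*Consequences.* Put $G=\sqrt n\,V^\top(\Sigma-I)V$ and $g=\operatorname{dg}(G)-\theta y$. The matrix $G$ has the eigenvectors of $V^\top HV$, with eigenvalues $h_i(1+O(\iota\log K))$. By (5) and (11),
$$
\|G\|_F^2=\theta(1+\theta)K^2(1+O(\tau)),\qquad\langle\operatorname{dg}(G),y\rangle=\theta K^2(1+O(\tau)).
$$
Also $\|y\|^2=K^2(1+O(\iota))$ and $|\bar y|\le1$. Combining these with (13), we obtain with posterior probability at least $1-n^{-2}$:
$$
\begin{gathered}
\|G\|\le2\Lambda,\qquad\|G\|_F\le C\sqrt\theta K,\qquad\sum_{i\ne j}G_{ij}^2=\theta K^2(1+O(\rho)),\\
\|g\|\le C\rho\sqrt\theta K,\qquad|\langle g,y-\bar y\mathbf 1\rangle|\le C\rho\theta K^2 .
\end{gathered}\tag{14}
$$

**Step 6: the entries.** The posterior law of $G$ depends on $y$ but not on $V$. It is invariant under $G_{ij}\mapsto s_is_jG_{ij}$ for signs $s_i$, and so is the event (14). Fix $k\ne k'$. The posterior law of $\sqrt n\,\Sigma_{kk'}$ is then that of
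$$
\theta Y_{kk'}+\sum_ig_iV_{ki}V_{k'i}+\sum_{i<j}s_is_jB_{ij},\qquad B_{ij}=(V_{ki}V_{k'j}+V_{kj}V_{k'i})\,G_{ij}\mathbf 1_{i\ne j},\tag{15}
$$
where the $s_i$ are independent uniform signs.

Under $\Sigma_*$ and given $y$, the matrix $V$ has the law of Lemma 8. Here $w=y-\bar y\mathbf 1$, the matrix $A$ is the traceless part of $\sqrt n(I-\Sigma_*^{-1})$, and $\varepsilon=C(\theta K)^{-1/2}\log^aK$. Fix $G$ satisfying (14). We estimate the three terms of (15) over the randomness of $V$.

*The first term.* By Lemma 8, $Y_{kk'}$ has mean $O(\theta^{-1/2}\log^{2a}K)$ and fluctuations $O(1)$ in $L^p$.

*The second term.* By point 2 of Lemma 8 and $\theta\sqrt K\ge1$, its mean is
$$
\frac{\langle g,y-\bar y\mathbf 1\rangle A_{kk'}}{K^2}+O\Big(\frac{\varepsilon^2\|g\|}{\sqrt K}\Big)=O(\rho\sqrt\theta\log^{2a}K).
$$
Its gradient is $O(\|g\|/\sqrt K)$ in $L^p$. By point 1, its fluctuations are $O(\rho\sqrt\theta)$ in $L^p$.

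*The third term.* Its variance over the signs is
$$
\omega^2=\sum_{i\ne j}\big(V_{ki}^2V_{k'j}^2+V_{ki}V_{k'i}V_{kj}V_{k'j}\big)G_{ij}^2 .
$$
Point 3 gives $\mathbb E\omega^2=\theta(1+O(\rho))$. The derivatives of $\omega^2$ in $V_{ki}$ and $V_{k'i}$ are $O(K^{-3/2}(G^2)_{ii})$ in $L^p$. By point 1, the fluctuations of $\omega^2$ are $O(K^{-2}\|G\|\|G\|_F)=O(\rho\theta)$ in $L^p$.

Take $p$ large, and apply Markov's inequality, (A1) and a union bound. With probability at least $1-n^{-3}$ over $V$, all pairs satisfy
$$
\begin{gathered}
\max_{l,i}|V_{li}|\le K^{-9/20},\qquad\sqrt\theta\,|Y_{kk'}|\le K^{\delta/10},\\
\Big|\sum_ig_iV_{ki}V_{k'i}\Big|\le\sqrt{\rho\theta},\qquad|\omega^2-\theta|\le\sqrt\rho\,\theta.
\end{gathered}\tag{16}
$$
Now apply Fubini's theorem and Markov's inequality. With probability at least $1-1/n$ over $V$, the matrices $G$ satisfying both (14) and (16) have posterior mass at least $1-2n^{-2}$.

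For such $G$, let $X=\omega^{-1}\sum_{i<j}s_is_jB_{ij}$. It has mean zero and variance one. By Chatterjee (2008, Proposition 3.1), its Wasserstein distance to $\mathcal N(0,1)$ is at most a constant times
$$
\frac{(\operatorname{tr}B^4)^{1/2}}{\omega^2}+\frac1{\omega^3}\sum_i\Big(\sum_jB_{ij}^2\Big)^{3/2}\le\frac{C\|B\|}\omega\le\frac{CK^{-9/10}\Lambda}{\sqrt\theta}\le K^{-1/10}.
$$
Finally, $\Sigma_{kk}=1+O(\iota\log K)$ and $S_{kk}=1+O(\iota)$ for every $k$. So (15) and (16) give
$$
\sqrt{n/\theta}\,(R_{kk'}-\theta r_{kk'})=X+O\big(\sqrt\rho\,(1+|X|)\big).
$$
On the remaining posterior mass, which is at most $2n^{-2}$, the square of the left side is at most $4n/\theta\le4n^{3/2}$. This part contributes $O(n^{-1/2})$ to the first two moments. All three points of the theorem follow. ∎

### A.3 Corollaries 2 and 3

*Proof of Corollary 2.* Work with the standardized variable of Theorem 1, and put $u=K^{-c_0}$. The equal-tailed and moment-based intervals have endpoints $\pm z+O(u)$.

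The shortest interval has length at most $2z+O(u)$ and standard normal mass at least $1-\alpha-2u$. Among intervals of a given length, the normal mass has a unique nondegenerate maximum at the centered one. The endpoints of the shortest interval are therefore $\pm z+O(\sqrt u)$.

The value $R_{kk'}=0$ corresponds to $-\sqrt{n\theta}\,r_{kk'}$ on this scale, and $z_K=z/\sqrt\theta$. The claim follows with $c_1=c_0/3$. ∎

*Proof of Corollary 3.* For an uncorrelated pair, $r_{kk'}^2\sim\mathrm{Beta}(1/2,(n-1)/2)$. Hence
$$
\mathbb P(\sqrt n|r_{kk'}|>u)=(2+o(1))\Phi(-u),
$$
uniformly for $0\le u\le C\sqrt{\log K}$. With Corollary 2, this gives point 1.

For independent Gaussian coordinates and $\log K=o(n^{1/3})$, Cai and Jiang (2011) prove that
$$
\mathbb P\Big(n\max_{k<k'}r_{kk'}^2-4\log K+\log\log K\le x\Big)\to\exp\big(-e^{-x/2}/\sqrt{8\pi}\big).
$$
A factor $1\pm K^{-c_1}$ changes a squared threshold of order $\log K$ by $o(1)$. This gives point 2 for finite $x$, and infinite $x$ follows by monotonicity.

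For point 3, note that $z_K^2=z^2(1-b+O(1/K))^{-1/2}$. In the first case $\liminf z_K^2/\log K>4$, and a union bound over the uncorrelated pairs applies. In the second case point 2 applies with $x=-\infty$.

Point 4 holds because $\sqrt n\,(r_{kk'}-R(\Sigma_*)_{kk'})$ is tight while $z_K\to\infty$. ∎

### A.4 Proposition 4

By Step 4 above, $Y$ is regular with probability tending to one, and we assume that it is. Let $\mathcal L(\Sigma)$ be the likelihood ratio of $\Sigma$ against $I$. Let $m_0$ and $m_1$ be its integrals under the $\mathcal{IW}$ and $\mathcal{SIW}_1$ components.

Under $\mathcal{SIW}_1(\psi_1I,\nu_1)$, the unordered eigenvalues are independent inverse-gamma variables. The set $\{\|\Sigma-I\|\le n^{-2}\}$ thus has prior mass at least $(c/n^2)^K$, and $\mathcal L\ge c$ on this set. Hence $m_1\ge e^{-CK\log K}$.

Next,
$$
\log\sup_\Sigma\mathcal L(\Sigma)=\frac n2(\operatorname{tr}S-\log|S|-K)\le CK^2 .
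$$
Let $u=\iota\log K$ and $\mathcal U=\{\|\Sigma^{-1}-I\|\le u\}$. By Lemma 7 with $b=0$, the $\mathcal{IW}$ posterior gives $\mathcal U$ mass at least $1/2$. Therefore $m_0\le2e^{CK^2}\pi_0(\mathcal U)$, where $\pi_0$ is the $\mathcal{IW}$ prior.

Under $\pi_0$, Bartlett's decomposition gives $\psi_0\Sigma^{-1}=TT^\top$. Here $T$ is lower triangular with independent entries, $T_{ii}^2\sim\chi^2_{\nu_0-i+1}$ and $T_{ij}\sim\mathcal N(0,1)$ for $j<i$. On $\mathcal U$ we have $T_{ii}^2\ge\psi_0(1-u)$ and $\sum_{j\le i}T_{ij}^2\le\psi_0(1+u)$. Hence
$$
\sum_{j<i}T_{ij}^2\le3u\,T_{ii}^2\qquad\text{for every }i.
$$
These events are independent. For $d\le K$ we have $\mathbb P(\chi_d^2\le x)\le(ex/d)^{d/2}$ and $\mathbb E\,T_{ii}^d\le(CK)^{d/2}$. So each event with $i-1\ge K/2$ has probability at most $(Cu)^{K/4}$. It follows that $\pi_0(\mathcal U)\le e^{-cK^2\log K}$, and
$$
\eta_n\le\frac{\eta\,m_0}{(1-\eta)\,m_1}\le e^{-cK^2\log K}.
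$$
Correlations are bounded, so a component of this weight does not affect any estimate in Theorem 1. ∎
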